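# Density correlations: oscillatory contributions in two-dimensional crystals with a convex anharmonic energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehlig and Wilkinson derived the Andreev–Altshuler relation between the smooth and oscillatory parts of a correlation function by treating spacing distributions as Gaussian. They proposed that it extends to two-dimensional solids, but warned that slightly non-Gaussian spacings could spoil it. We decide the question for two-dimensional lattices with nearest-neighbour forces, a uniformly convex energy, and bounded, Hölder continuous force constants. The anharmonicity need not be weak, and the temperature is arbitrary. At every complex wave vector, the generating function of the relative displacement of distant atoms is the Gaussian one times a factor that converges, at a power rate, to an entire function. Each harmonic of the pair correlation therefore obeys the relation up to a constant amplitude. When this amplitude is non-zero, the harmonic decays with exactly the exponent predicted by elasticity theory. The amplitude is not universal. For a given harmonic it is non-zero at low temperature, and at any temperature for all but a discrete set of lattice constants.

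---

The levels of a small disordered metal and the atoms of a two-dimensional solid have something in common: the variance of the distance between two of them grows logarithmically with their separation. In both cases the pair correlation function is expected to have a smooth part and an oscillatory part. For spectra with unitary symmetry, Andreev and Altshuler (AA) [1] found that a single function $D$ governs the two parts:

$$
R^{\rm av}(r)\simeq-\frac{\Delta^2}{4\pi^2}\,\partial_r^2\log D(r),\qquad R^{\rm osc}(r)\propto D(r)\cos(2\pi r/\Delta). \tag{1}
$$

Here $r$ is the separation and $\Delta$ is the mean spacing.

Mehlig and Wilkinson [2] explained (1) without random matrices. They start from

$$
R(r)=-1+\Delta\sum_n p(n,r), \tag{2}
$$

where $p(n,\cdot)$ is the distribution of the $n$-th spacing, and take $p(n,\cdot)$ to be Gaussian with variance $\sigma^2(n)$. Poisson summation then gives the $j$-th harmonic the size $\exp[-2\pi^2j^2\sigma^2/\Delta^2]$, and (1) follows. They point out that the argument also applies to phonons in two dimensions. For harmonic forces it reproduces the power laws of Peierls and Jancovici [3]. The theory of two-dimensional melting assumes the same laws for anharmonic forces, with renormalised elastic constants [4].

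Ref. [2] also identifies the weak point: a small departure from a Gaussian can change a Fourier transform greatly. A harmonic is the value of a characteristic function at a fixed wave vector. There the Gaussian prediction is $n^{-\eta}$, and $\eta$ can be arbitrarily large. A central limit theorem cannot resolve all these values, even if its error is a power of $n$. For the Sine$_\beta$ process the leading oscillatory asymptotics were obtained recently [5], using the special structure of that model.

For lattices with a convex energy and scalar displacements, the following is known. The large-scale fluctuations are Gaussian [6], and there are quantitative versions of this statement [7,8]. Conlon and Spencer [9] bounded the non-Gaussian part of the logarithmic generating function at real arguments, when the force constants vary by less than a factor of two. Belius and Wu [10] studied real exponential moments by a decomposition into scales, and Wu [11] proved a local central limit theorem. Complex arguments have been reached for analytic potentials of dipole-gas type, under smallness conditions [12]. We know of no result giving the exact exponent at every wave vector for a general convex energy.

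We prove such a result here, for vector displacements and any number of points. We first state it and deduce the AA relations. We then use a Langevin equation to find the variance and to treat real arguments. Finally we treat complex arguments, by splitting the displacement into conditionally independent contributions from concentric annuli and then continuing analytically from the real axis.

***Model and result.*** Each site $y\in\mathbb Z^2$ carries a displacement $u(y)\in\mathbb R^m$. The energy, in units of the temperature, is

$$
H(u)=\sum_yV(\nabla u(y)),\qquad \nabla u(y)=\big(u(y+e_1)-u(y),\;u(y+e_2)-u(y)\big). \tag{3}
$$

We assume that $V\in C^2(\mathbb R^{2m})$, and that for some $\Lambda$ and $0<\gamma\le1$

$$
\|V''(\xi)\|\le\Lambda,\qquad \|V''(\xi)-V''(\xi')\|\le\Lambda|\xi-\xi'|^\gamma,\qquad V''(\xi)\ge a_0 . \tag{4}
$$

The constant symmetric matrix $a_0$ must describe a stable harmonic crystal:

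$$
(\nabla v,a_0\nabla v)\ge\lambda\|\nabla v\|_2^2,\qquad\lambda>0, \tag{5}
$$

for finitely supported $v$, and hence, by Fourier transformation, for periodic $v$. Round brackets denote the $\ell^2$ scalar product, and $\nabla^*$ is the adjoint of $\nabla$.

No symmetry of $V$ is required. Any uniformly convex $V$ with a bounded Hölder Hessian is allowed. So is the triangular lattice whose bonds have such an energy as a function of their linearised extension. If $V$ is allowed, then so is $V/T$ for every $T>0$.

We use the following standard consequences of convexity [13]. Suppose a Gibbs measure on a finite-dimensional space of fields has an energy with Hessian at least $\lambda\|\nabla v\|_2^2$. If $F$ is 1-Lipschitz for the norm $\|\nabla v\|_2$, and $\Omega$ has probability at least $1/2$, then

$$
\big\langle e^{s(F-\langle F\rangle)}\big\rangle\le e^{s^2/2\lambda},\qquad {\rm Prob}\{{\rm dist}(v,\Omega)\ge t\}\le2e^{-\lambda t^2/4}. \tag{6}
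$$

Take the measure proportional to $e^{-H}$ on a torus of side $L$, with $u$ defined modulo constants. By (6), $u(x)-u(y)$ has Gaussian tails with variance parameter $C\log(2+|x-y|)$, uniformly in $L$. The infinite crystal is any limit of the law of $\nabla u$ along a sequence $L\to\infty$. It is translation invariant, and $\langle\nabla u\rangle=0$.

Let $\bar a$ be the matrix of elastic constants. This is the Hessian of the free energy per site with respect to a uniform strain, in the limit along a subsequence. We show below that it is bounded and that $\bar a\ge a_0$. In terms of its $m\times m$ blocks put $\bar a[k]=\sum_{i,j}k_ik_j\bar a_{ij}$, and define

$$
\Gamma=\frac1{4\pi^2}\int_{|k|=1}\bar a[k]^{-1}dk,\qquad g(x)=-\frac1{4\pi^2}\int_{|k|=1}\bar a[k]^{-1}\log|k\cdot x|\,dk. \tag{7}
$$

Thus $g$ is the Green function of continuum elasticity, and $g(x)+\Gamma\log|x|$ is a smooth function of $x/|x|$. Products of complex vectors are taken without conjugation.

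**Theorem.** *Assume (4) and (5). There are $\alpha>0$, a real symmetric matrix $M$ and an entire function $A$ on $\mathbb C^m$ with the following property. Fix $n\ge2$ and $Q\ge1$. Let the charges $q_1,\dots,q_n\in\mathbb C^m$ satisfy $|q_i|\le Q$ and $\sum_iq_i=0$. Let the sites $x_i$ satisfy $N\le|x_i-x_j|\le QN$ for $i\ne j$. Then $X=\sum_iq_i\cdot u(x_i)$ obeys*

$$
\langle e^X\rangle=\Big[\prod_{i=1}^nA(q_i)+O(N^{-\alpha})\Big]\,e^{\langle X^2\rangle/2}, \tag{8}
$$

$$
\langle X^2\rangle=\sum_iq_i\cdot Mq_i+2\sum_{i<j}q_i\cdot g(x_i-x_j)q_j+O(N^{-\alpha}). \tag{9}
$$

*The function $A$ is positive on $\mathbb R^m$, and $A(q)=1+O(|q|^3)$ for $|q|\le1$. The exponent $\alpha$ depends only on $m,\lambda,\Lambda,\gamma$. The implied constants depend only on these and on $n,Q$.*

The error in (8) is relative to the Gaussian factor, however small that factor is. In the terminology of [14], this is mod-Gaussian convergence on the whole complex space.

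***Smooth and oscillatory contributions.*** Let $m=1$ or $2$, and place points at $\Delta x+u(x)$ for $x\in\mathbb Z^m\subset\mathbb Z^2$. For $m=2$ these are the atoms of the crystal, in coordinates adapted to its lattice. For $m=1$ they form a logarithmically rigid "spectrum" of the kind considered in [2].

Define $R$ by (2), with $\Delta^m$ in place of $\Delta$ and with $p(x,\cdot)$ the law of $\Delta x+u(x)-u(0)$. By (9), the covariance of $u(x)-u(0)$ is $\Sigma(\Delta x)+O(|x|^{-\alpha})$, where $\Sigma(r)=2M-2g(r/\Delta)$.

Choose a smooth, compactly supported window $w$ with integral one, and $0<\kappa\le\min(\alpha/3,1/5)$. The harmonic belonging to $G\in(2\pi/\Delta)\mathbb Z^m$ is

$$
R_G(r)=\ell^{-m}\int w\Big(\frac{r'-r}{\ell}\Big)e^{-iG\cdot r'}R(r')\,dr',\qquad \ell=|r|^{1-\kappa}. \tag{10}
$$

**Corollary.** *Assume (4) and (5). As $|r|\to\infty$, for every fixed $G\neq0$,*

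$$
R_0(r)=\tfrac12\sum_{a,b}\partial_a\partial_b\Sigma_{ab}(r)+O(|r|^{-2-\kappa}), \tag{11}
$$

$$
R_G(r)=\big[\,|A(iG)|^2+O(|r|^{-\kappa})\big]\,e^{-G\cdot\Sigma(r)G/2}. \tag{12}
$$

*The last factor is homogeneous of degree $-\eta_G$, where $\eta_G=G\cdot\Gamma G$. If $\eta_G<m$, then also*

$$
\lim_{\ell\to\infty}\ell^{\eta_G-m}\int w(r/\ell)e^{-iG\cdot r}R(r)\,dr=|A(iG)|^2\int w(r)\,e^{-G\cdot\Sigma(r)G/2}dr. \tag{13}
$$

For $m=1$, Eqs. (11) and (12) are the relations (1), with $D=\exp(-2\pi^2\Sigma/\Delta^2)$. Eq. (13) expresses, in smoothed form, the singularity $|k-G|^{\eta_G-m}$ of the structure factor. It is the counterpart of the structure in the spectral form factor at the Heisenberg time.

Since $A$ is entire and $A(0)=1$, the amplitude of a given harmonic can vanish only for a discrete set of $\Delta$, with $V$ held fixed. For the energy $V/T$ with $T\le1$, the field $u/\sqrt T$ satisfies (4) and (5) with the constants of $V$. Hence $A(iG)=1+O(T^{3/2})$ as $T\to0$.

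*Proof of the Corollary.* Take $\Delta=1$ and put $D_x=u(x)-u(0)$. The term $-1$ in (2) contributes $-\delta_{G0}$ to (10), up to an error smaller than any power of $\ell$. The rest is

$$
\ell^{-m}\sum_x\Big\langle w\Big(\frac{x+D_x-r}{\ell}\Big)e^{-iG\cdot D_x}\Big\rangle. \tag{14}
$$

By (6), the terms with $|x-r|>C\ell$ sum to less than any power of $\ell$. In the others, expand $w$ in powers of $D_x/\ell$. The remainder at order $J$ contributes $O(\ell^{-J}\log^J|r|)$, which is negligible for large $J$.

The coefficient $\langle D_x^{\otimes j}e^{-iG\cdot D_x}\rangle$ is a derivative of (8), with $n=2$, at $q=-iG$. Cauchy's estimate on a polydisc of radius $1/\log(2+|x|)$ bounds it by $C(1+|x|)^{-\eta_G}\log^j(2+|x|)$. For $G\ne0$ the terms with $j\ge1$ can therefore be absorbed into the error. The term $j=0$ gives (12), because $A(iG)A(-iG)=|A(iG)|^2$. The same expansion with the window centred at the origin gives a Riemann sum for (13).

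For $G=0$, the term $j=0$ cancels the $-1$, by Poisson summation, and the term $j=1$ vanishes. The terms $j\ge3$ are $O(\ell^{-3}\log^3|r|)$. In the term $j=2$ insert (9), replace the sum by an integral and integrate by parts twice. This gives (11), with an error $O(\ell^{-2}|r|^{-\alpha}+\ell|r|^{-3})$. ∎

***Langevin dynamics.*** We now prove the Theorem. We need two spaces of fields.

- In case (P), $U$ is the whole torus and the fields have mean zero.
- In case (D), $U=\{\rho<|y|_\infty<K\rho\}$, with integers $K,\rho\ge16$. We place $U$ in a torus of side $4K\rho$, and the fields vanish outside $U$.

Constants never depend on $L$ or $\rho$. In case (D), constants and exponents may depend on $K$. We write $B_\ell$ for a lattice square of half-side $\ell$, and ${\rm av}$ for the average over a set.

For real fields $\xi$ (a prestrain) and $f$ (a force), let

$$
\mathcal F(\xi,f)=\log\int\exp\Big[-\sum_yV(\xi+\nabla v)+(f,\nabla v)\Big]dv. \tag{15}
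$$

The corresponding measure is invariant under

$$
dv=-\nabla^*\big[V'(\zeta)-f\big]dt+\sqrt2\,d\mathcal B\quad\text{on }U,\qquad \zeta=\xi+\nabla v, \tag{16}
$$

where $\mathcal B$ is Brownian motion in the space of fields. The drift is Lipschitz and strictly contracting, so the solution started from zero in the remote past converges to a stationary one. Following Funaki and Spohn [15], we use the same noise for all $(\xi,f)$.

Differences of solutions obey equations of the form

$$
\partial_tw+\nabla^*a\nabla w=\nabla^*h\quad\text{on }U, \tag{17}
$$

with symmetric coefficients $a(t,y)\ge a_0$, $\|a\|\le\Lambda$. For bounded $h$, (5) gives a unique bounded solution for $t\in\mathbb R$. Write $\nabla w=\mathcal S_ah$, and define $\mathcal S_a^*$ in the same way with $-\partial_t$. Subtracting two copies of (16) gives

$$
\nabla(v'-v)=\mathcal S_{\tilde a}\big[f'-f-\tilde a(\xi'-\xi)\big], \tag{18}
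$$

where $\tilde a$ is the mean of $V''$ on the segment from $\zeta$ to $\zeta'$.

All random fields below are jointly stationary in time, and we put $\|h\|_s^s=\langle\sum_y|h(0,y)|^s\rangle$. Time derivatives have mean zero. Hence $\mathcal S_a^*$ is the adjoint of $\mathcal S_a$ for the averaged scalar product, and both have norm at most $1/\lambda$ for $s=2$. Subtracting two copies of (17) gives the resolvent identity

$$
\mathcal S_a-\mathcal S_{a'}=\mathcal S_a(a'-a)\mathcal S_{a'}.
$$

The first lemma is a lattice version of the parabolic Meyers estimate, proved as in [16]. Let $Z_\ell$ be the cylinder $(t_0-\ell^2,t_0+\ell^2)\times B_\ell$, with an arbitrary centre.

**Lemma 1.** *There is $p\in(2,2+\gamma]$ such that every solution of (17), extended periodically in space, satisfies for $\ell\ge1$*

$$
\big({\rm av}_{Z_\ell}|\nabla w|^p\big)^{1/p}\le C\big({\rm av}_{Z_{C\ell}}|\nabla w|^2\big)^{1/2}+C\big({\rm av}_{Z_{C\ell}}|h|^p\big)^{1/p}. \tag{19}
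$$

*Proof.* Let $c$ be a constant vector, with $c=0$ unless $B_{3\ell}\subset U$. Multiply (17) by $\chi^2(w-c)$, where $\chi$ is a space-time cutoff, and apply (5) to $\chi(w-c)$. The commutators with $\chi$ are absorbed by the Cauchy–Schwarz inequality. This gives the Caccioppoli inequality

$$
\ell^{-2}\sup_{|t-t_0|<\ell^2}{\rm av}_{B_\ell}|w-c|^2+{\rm av}_{Z_\ell}|\nabla w|^2\le C\,{\rm av}_{Z_{3\ell}}\big(\ell^{-2}|w-c|^2+|h|^2\big). \tag{20}
$$

Put $F=|\nabla w|+|h|$ and $F_j=({\rm av}_{Z_{20\ell}}F^j)^{1/j}$. If $B_{10\ell}\subset U$, let $c(t)$ be a smoothly weighted mean of $w(t)$ over $B_{9\ell}$, and let $c=c(t_0)$. Eq. (17) then gives $|c(t)-c|\le C\ell F_1$ on $Z_{9\ell}$. Otherwise $w$ vanishes on a fixed positive fraction of $B_{20\ell}$, and we take $c=0$. In both cases the Sobolev–Poincaré inequality in two dimensions gives

$$
\big({\rm av}_{B_{9\ell}}|w(t)-c|^2\big)^{1/2}\le C\ell\,\big[{\rm av}_{B_{20\ell}}F(t)+F_1\big].
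$$

Insert this into (20) at scale $3\ell$. We find that $({\rm av}_{B_{3\ell}}|w(t)-c|^2)^{1/2}$ is at most $C\ell F_2$ throughout $Z_{3\ell}$. Its time average is at most $C\ell F_1$. So (20) at scale $\ell$ yields, for every $\varepsilon>0$,

$$
{\rm av}_{Z_\ell}F^2\le CF_1F_2+C\,{\rm av}_{Z_{3\ell}}|h|^2\le\varepsilon F_2^2+C_\varepsilon F_1^2+C\,{\rm av}_{Z_{3\ell}}|h|^2 .
$$

Replace $F$ and $|h|$ by their root mean squares over unit space-time cells, regarded as step functions on $\mathbb R^3$. The inequality persists, with a larger dilation factor. It now holds for $\ell<1$ as well, since there the supremum of a non-negative step function on $Z_\ell$ is bounded by a multiple of its mean on $Z_{2\ell}$.

Gehring's lemma in its parabolic form [16] states that this inequality, if valid on all cylinders with a sufficiently small $\varepsilon$, implies (19) for some $p>2$, with the step functions in place of $|\nabla w|$ and $|h|$. Finally, integrating (17) over a unit time interval bounds $|\nabla w(t,y)|$ by the values of the step function $F$ on neighbouring cells. ∎

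Put $\theta=p-2$ and $\delta=1-2/p$. We draw two consequences. First, let $\ell\to\infty$ in (19) and bound the first term on the right by the energy inequality. This gives

$$
\|\mathcal S_ah\|_s\le C\|h\|_s\qquad(s=2,\,p). \tag{21}
$$

Second, consider concentric squares with $1\le\ell\le\ell'<L/2$ in case (P). Then

$$
\|1_{B_\ell}\mathcal S_a1_{B_{\ell'}^c}h\|_2+\|1_{B_{\ell'}^c}\mathcal S_a1_{B_\ell}h\|_2\le C(\ell/\ell')^{\delta}\|h\|_2. \tag{22}
$$

By (21) we may assume that $\ell'/\ell$ is large. For the first term, use stationarity to average over the time interval of $Z_{\ell'/C}$. Then apply Hölder's inequality, and (19) with no source. Both (21) and this bound hold for $\mathcal S_a^*$ by time reversal, and the bound on the second term follows by duality.

Next we differentiate (15) twice. Its first derivatives are $\langle\nabla v\rangle$ and $-\langle V'(\zeta)\rangle$. Take difference quotients in (18) and use the resolvent identity. With $a=V''(\zeta)$ we obtain

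$$
\begin{aligned}
\mathcal C[h,h']&:=\partial_f^2\mathcal F[h,h']=\big\langle(h,\mathcal S_ah')\big\rangle,\\
\mathcal K[h,h']&:=-\partial_\xi^2\mathcal F[h,h']=\big\langle(h,(a-a\mathcal S_aa)h')\big\rangle.
\end{aligned} \tag{23}
$$

The first line is the Helffer–Sjöstrand formula [17] for the covariance of $(h,\nabla v)$ and $(h',\nabla v)$. Testing (17) against its own solution also shows that

$$
\mathcal K[h,h]=\big\langle(h+\nabla w,\,a(h+\nabla w))\big\rangle,\qquad\nabla w=-\mathcal S_aah. \tag{24}
$$

**Lemma 2.** *If $(\xi,f)$ is replaced by $(\xi',f')$, each of $\mathcal C[h,h']$ and $\mathcal K[h,h']$ changes by at most*

$$
C\big(\|\xi'-\xi\|_p+\|f'-f\|_p\big)^\theta\,\|h\|_p\,\|h'\|_p. \tag{25}
$$

*Proof.* By the resolvent identity, the two operators in (23) change by

$$
-\mathcal S_a(a'-a)\mathcal S_{a'}\qquad\text{and}\qquad(1-a\mathcal S_a)(a'-a)(1-\mathcal S_{a'}a').
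$$

By (4), $\|a'-a\|\le C|\zeta'-\zeta|^\theta$ pointwise. Move the left factor onto $h$ and apply Hölder's inequality with exponents $p,\ p/\theta,\ p$. Then use (18) and (21). ∎

Armstrong and Wu [7] used a Meyers estimate in a similar way to prove regularity of the surface tension. What matters here is that $p>2$, because the field of a point charge in two dimensions belongs to $\ell^p$ but not to $\ell^2$.

In case (P) with $\xi=0$, we write $X_h=(h,\nabla u)$, and $\langle\cdot\rangle_f$ and $\mathcal C_f$ for the mean and covariance under the force $f$. By (22) and (23),

$$
|\mathcal C_f[h,h']|\le C(\ell/\ell')^\delta\|h\|_2\|h'\|_2 \tag{26}
$$

if $h$ is supported in $B_\ell$ and $h'$ vanishes on $B_{\ell'}$. Exponential moments are bounded uniformly in $L$ by (6). So (25) for $\mathcal C_f$, and (26), hold in the infinite crystal for finitely supported fields.

***The variance.*** Let $d(k)$ be the symbol of $\nabla$, with blocks $(e^{ik_j}-1)I$.

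**Lemma 3.** *In the infinite crystal, $\nabla u$ has a bounded spectral density of the form $d(k)\Phi(k)d(k)^*$ with respect to $dk/4\pi^2$ on $[-\pi,\pi]^2$, and*

$$
\Phi(k)=\bar a[k]^{-1}+O\big(|k|^{\theta/12-2}\big). \tag{27}
$$

*Proof.* We apply a force that is strong compared with the thermal noise on its wavelength, but weak enough for Lemma 2 to keep the response linear. The comparison with uniformly strained crystals follows the idea of [8,15].

Work on the torus, with norms and scalar products normalised per site. For a constant prestrain $\xi$, let $\tau(\xi)=\langle V'(\zeta(0))\rangle$ be the stress, so that $\bar a=\tau'(0)$ is the torus version of the elastic constants. By (23) and (25), $\tau'$ is bounded and $\theta$-Hölder, uniformly in $L$. Hence

$$
|\tau(\xi)-\tau(0)-\bar a\xi|\le C|\xi|^{p/2}. \tag{28}
$$

Eqs. (24) and (5) give $\bar a\ge a_0$, since constants are orthogonal to gradients.

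Let $k\neq0$ be a small wave vector of the torus, $z\in\mathbb C^{2m}$ a unit vector, and $0<s\le1$. Put

$$
f=s\,{\rm Re}(ze^{ik\cdot y}),\qquad P=\langle\nabla u\rangle_f,\qquad J=\langle V'(\nabla u)\rangle_f .
$$

Averaging (16) gives $\nabla^*(J-f)=0$. By (18) and (21), $\|P\|_p\le Cs$. Translating $f$ translates $P$, so the same two equations give $\|\nabla P\|_2\le C|k|$.

Let $\ell=\lceil|k|^{-1/2}\rceil$. Fix a centre $y_0$, and let $\xi$ be the mean of $P$ over $B_{3\ell}$. Let $u$ and $v$ solve (16) with data $(0,f)$ and $(\xi,0)$ respectively. Subtract from $u-v$ the affine function with gradient $\xi$, and call the result $w$. On $B_{3\ell}$ it solves (17) with source $f-f(y_0)$.

Test this equation against $\chi^2(w-c(t))$, where $\chi$ is a spatial cutoff and $c(t)$ is the $\chi^2$-weighted mean of $w$. The time derivative averages to zero, so as in (20)

$$
{\rm av}_{B_\ell}\langle|\nabla w|^2\rangle\le C\ell^{-2}\,{\rm av}_{B_{3\ell}}\langle|w-c|^2\rangle+C\ell^2|k|^2 .
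$$

The variance of $w-c$ is $O(\log\ell)$, by (6) applied to $u$ and to $v$. Its mean has gradient $P-\xi$. By two applications of Poincaré's inequality, the mean square of $\langle w-c\rangle$ on $B_{3\ell}$ is at most $C\ell^4{\rm av}_{B_{4\ell}}|\nabla P|^2$.

Both $|J-\tau(\xi)|$ and $|P-\xi|$ are at most $C\langle|\nabla w|\rangle$. Averaging over $y_0$ therefore gives

$$
\|J-\tau(P)\|_2^2\le C\big(\ell^{-2}\log\ell+\ell^2|k|^2\big)\le C|k|^{2/3}.
$$

Together with (28), this shows that $\nabla^*\bar aP=\nabla^*(f+f_1)$, where $\|f_1\|_2\le C(|k|^{1/3}+s^{p/2})$. Since $P$ is a gradient, solving this equation yields

$$
(f,P)=\tfrac12s^2\,z^*d\,(d^*\bar ad)^{-1}d^*z+O\big(s|k|^{1/3}+s^{1+p/2}\big).
$$

On the other hand, $\langle X_f\rangle_f=\int_0^1\mathcal C_{tf}[f,f]\,dt$. So (25) gives

$$
(f,P)=\tfrac12s^2\,z^*d\,\Phi\,d^*z+O(s^p),
$$

where $\Phi(k)$ is the covariance of the Fourier mode of $u$ on the torus. Choose $s=|k|^{1/6}$ and compare the two expressions. Since $z$ is arbitrary, $\Phi-(d^*\bar ad)^{-1}=O(|k|^{\theta/12-2})$.

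Also $(d^*\bar ad)^{-1}=\bar a[k]^{-1}+O(|k|^{-1})$, and $d\Phi d^*\le1/\lambda$ for all $k$. These bounds are uniform in $L$, and they pass to the weak limit of the spectral measures. ∎

We can now prove (9). Let $\chi$ be a smooth radial cutoff, equal to one near $k=0$ and supported in $|k|<1$. Write $\Phi=\chi\,\bar a[k]^{-1}+\Phi_1$.

The Fourier coefficients of $\Phi_1$ decay as a power of $|x|$. Indeed, by (27), $\chi(k/\varepsilon)\Phi_1$ has integral norm $O(\varepsilon^{\theta/12})$. The rest of $\Phi_1$ is a smooth function plus smooth multiples of the entries of $d\Phi d^*$, and the derivatives of these smooth functions are bounded by powers of $1/\varepsilon$. The Fourier coefficients of $d\Phi d^*$ are $O((1+|x|)^{-\delta})$ by (26). So the rest contributes $O(\varepsilon^{-C}|x|^{-\delta})$, and we choose $\varepsilon$ to be a small negative power of $|x|$.

Now

$$
\langle X^2\rangle=\int\sum_{i,j}e^{ik\cdot(x_i-x_j)}\,q_i\cdot\Phi(k)q_j\,\frac{dk}{4\pi^2}.
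$$

In the part containing $\chi\,\bar a[k]^{-1}$, evenness and $\sum q_i=0$ let us replace the exponential by $\cos k\cdot(x_i-x_j)-1$. Use polar coordinates and

$$
\int_0^\infty\chi(s)(\cos st-1)\,\frac{ds}s=-\log|t|+c_\chi+O(|t|^{-1/2}).
$$

This gives (9), with $M=\int\Phi_1\,dk/4\pi^2-c_\chi\Gamma$.

We need one more variance. Call a real function $\nu$ a *cloud of size* $\ell$ if it has total mass one, is supported within distance $C\ell$ of the origin, and is bounded by $C\ell^{-2}$. For clouds $\nu,\nu'$ of sizes $1\le\ell\le\ell'$,

$$
{\rm Cov}\Big(\sum_y(\nu-\nu')(y)\,u(y)\Big)=\Gamma\log(\ell'/\ell)+O(1). \tag{29}
$$

To see this, integrate $|\hat\nu-\hat\nu'|^2\Phi$. The region $|k|<1/\ell'$ contributes $O(1)$ because $\hat\nu-\hat\nu'=O(\ell'|k|)$. The region $|k|>1/\ell$ contributes $O(1)$ by Parseval's identity. In between, $|\hat\nu-\hat\nu'|^2=1+O(\ell|k|+|\hat\nu'|)$, and the error integrates to $O(1)$ by the Cauchy–Schwarz inequality and Parseval's identity. Eq. (27) then gives (29).

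***Real charges.*** For finitely supported real $h$, define the non-Gaussian part of the generating function,

$$
\Psi(h)=\log\langle e^{X_h}\rangle-\tfrac12\langle X_h^2\rangle. \tag{30}
$$

Its derivative in the direction $h'$ is $\int_0^1(\mathcal C_{sh}-\mathcal C_0)[h,h']\,ds$. By (25) this is at most $C\|h\|_p^{1+\theta}\|h'\|_p$ in absolute value. So $\Psi$ extends to $\ell^p$, and is Lipschitz on bounded sets there. By (6), formula (30) remains valid for $h\in\ell^2$. By Lemma 3, $X_h$ then depends only on $\nabla^*h$.

Let $\mathsf e$ be the gradient of the Green function of the lattice Laplacian. Thus $\nabla^*\mathsf e=\delta_0$ and $|\mathsf e(y)|\le C/(1+|y|)$, and differences of translates of $\mathsf e$ lie in $\ell^2$. The part of $\mathsf e$ outside $B_\ell$ has $\ell^p$ norm $O(\ell^{-\delta})$. For real $q$ we define

$$
A(q)=\exp\Psi(q\mathsf e). \tag{31}
$$

The variable in the Theorem is $X_h$ with $h=\sum_iq_i\mathsf e(\cdot-x_i)$. Let $h_i$ be the $i$-th summand, restricted to the square of half-side $\sqrt N$ about $x_i$. Replacing $h$ by $\sum h_i$ changes $\Psi$ by $O(N^{-\delta/2})$. If $h'$ is a sum of some of the $h_j$ with $j\ne i$, then (26) gives

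$$
\Psi(h_i+h')-\Psi(h_i)-\Psi(h')=\int_0^1\!\!\int_0^1(\mathcal C_{sh_i+th'}-\mathcal C_0)[h_i,h']\,ds\,dt=O(N^{-\delta/2}\log N).
$$

Hence $\Psi(h)=\sum_i\log A(q_i)+O(N^{-\delta/3})$. This is (8) for real charges.

We also record a version with one charge. For $\ell\ge4$ let $\chi_\ell$ equal one on $B_{\ell+2}$, vanish outside $B_{2\ell}$, and have gradient $O(1/\ell)$. Then $\nabla^*(\chi_\ell\mathsf e)=\delta_0-\nu_\ell$, where $\nu_\ell$ is a cloud of size $\ell$ that vanishes on $B_\ell$. Put

$$
X=q\cdot\Big[u(0)-\sum_y\nu_N(y)u(y)\Big],\qquad A_N(q)=\langle e^X\rangle\,e^{-\langle X^2\rangle/2}. \tag{32}
$$

The function $A_N$ is entire. For bounded real $q$ it equals $\exp\Psi(q\chi_N\mathsf e)=A(q)+O(N^{-\delta})$.

***A single annulus.*** Return to a large torus. Let $\mathcal V$ be the space of fields that are constant on $B_\rho$ and vanish for $|y|_\infty\ge K\rho$. Write $c$ for the value of such a field on $B_\rho$.

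Condition on $u$ modulo $\mathcal V$. The configuration is then $u+v$, where $v\in\mathcal V$ has weight $e^{-H(u+v)}$. Thus the interior moves as a rigid block, the exterior is frozen, and the annulus between them fluctuates. Denote this conditional average by $\langle\cdot\rangle_{\mathcal V}$.

**Lemma 4.** *Fix $Q$ and $K\ge16$. There are $\rho_0$ and $\sigma>0$ such that the following holds for $\rho\ge\rho_0$ and all sufficiently large $L$ in our sequence. Outside an event of probability at most $e^{-\rho^\sigma}$, every $q=q'+iq''$ with $|q|\le Q$ satisfies*

$$
\frac{|\langle e^{q\cdot c}\rangle_{\mathcal V}|}{\langle e^{q'\cdot c}\rangle_{\mathcal V}}\le\exp\Big[-\tfrac12\,q''\cdot\Gamma q''\,\log K+C_Q\sqrt{\log K}\Big]. \tag{33}
$$

*The constant $C_Q$ does not depend on $K$.*

*Proof.* Put $h=(\chi_{K\rho}-\chi_{\rho/4})\mathsf e$ and $Y(u)=\sum_y(\nu_{\rho/4}-\nu_{K\rho})(y)u(y)$. Then $b\cdot Y=X_{bh}$ for $b\in\mathbb R^m$, and $\|h\|_2\le C\sqrt{\log K}$. Moreover $Y(v)=c$ for $v\in\mathcal V$.

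We first show that $c$ is conditionally almost Gaussian, with a non-random covariance. Let $\psi$ equal one on $B_\rho$, vanish outside $B_{2\rho}$, and have gradient $O(1/\rho)$. The conditional density of $c$ is proportional to $e^{-W_u(c)}$, where

$$
W_u(c)=-\mathcal F(\nabla u+c\nabla\psi,\,0)
$$

is computed in case (D), with the prestrain restricted to $B_{K\rho}$. By (24), (5) and the bound $|c|\le C\|h\|_2\|\nabla v\|_2$, the Hessian $W_u''$ lies between two positive constants depending on $K$.

Let $p,\theta$ be the exponents of case (D), and put $\sigma=1-2/p$. Since $\|\nabla\psi\|_p\le C\rho^{-\sigma}$ and $\|\cdot\|_p\le\|\cdot\|_2$ for deterministic fields, Lemma 2 gives

$$
\|W_u''(c)-W_{\tilde u}''(0)\|\le C_K\,\rho^{-2\sigma}\big(\|\nabla u-\nabla\tilde u\|_2+|c|\big)^\theta. \tag{34}
$$

Let $W_0$ be the matrix of medians of the entries of $W_u''(0)$. By (34) and the second bound in (6), $\|W_u''(0)-W_0\|\le C_K\rho^{-\sigma}$, except with probability $C\exp(-\lambda\rho^{2\sigma}/4)$.

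Let $c_*(u)$ minimise $W_u$. Since $c_*(u+v)=c_*(u)-c$, the bounds on $W_u''$ show that $c_*$ has Gaussian tails. So $|c_*|\le\rho^\sigma$, except with probability $C_K\exp(-\rho^{2\sigma}/C_K)$. For large $\rho$, the two exceptional events together have probability at most $e^{-\rho^\sigma}$. Outside them, (34) gives

$$
W_u''(c_*+c)=W_0+O_K\big(\rho^{-\sigma}(1+|c|)\big)\quad\text{for all }c.
$$

The density of $c-c_*$ has a uniform Gaussian upper bound. Therefore, uniformly outside these events as $\rho\to\infty$,

$$
\langle e^{q\cdot(c-c_*)}\rangle_{\mathcal V}=e^{q\cdot W_0^{-1}q/2}+o(1),\qquad{\rm Cov}_{\mathcal V}(c)=W_0^{-1}+o(1). \tag{35}
$$

It remains to identify $W_0$. The conditional covariance is always bounded by $C_K$, so its mean is $W_0^{-1}+o(1)$. Let $\bar Y$ be the conditional mean of $Y$. The law of total covariance and (29) give

$$
W_0^{-1}=\Gamma\log K-{\rm Cov}(\bar Y)+O(1). \tag{36}
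$$

We claim that ${\rm Cov}(\bar Y)=O(\sqrt{\log K})$. In the rest of the proof the constants are independent of $K$, and $\delta$ is the exponent of case (P).

Let $b$ be a unit vector. The derivative of $b\cdot\bar Y(u)$ in a direction $w$ is

$$
(bh,\nabla w)-{\rm Cov}_{\mathcal V}\big[(bh,\nabla v),\;(V'(\nabla u+\nabla v),\nabla w)\big].
$$

By (6) this is at most $C\|h\|_2\|\nabla w\|_2$ in absolute value. The function $\bar Y$ is unchanged by translations in $\mathcal V$, so we may subtract any element of $\mathcal V$ from $w$. Choose

$$
v=w-c_2-\psi\,(w-c_1)-(1-\psi_2)(w-c_2).
$$

Here $\psi_2$ falls from one to zero between the radii $K\rho/2$ and $K\rho$, $c_2$ is the mean of $w$ over that shell, and $c_1$ is its mean over $B_{2\rho}$. Then $v\in\mathcal V$. Poincaré's inequality gives $\|\nabla(w-v)\|_2\le C\|1_E\nabla w\|_2$, where $E=B_{3\rho}\cup B_{K\rho/3}^c$. Thus

$$
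|b\cdot\bar Y(u+w)-b\cdot\bar Y(u)|\le C\sqrt{\log K}\;\|1_E\nabla w\|_2. \tag{37}
$$

The variance of $b\cdot\bar Y$ equals its covariance with $X_{bh}$. This is the derivative of $\langle b\cdot\bar Y\rangle_{sbh}$ at $s=0$. By (18), the force $sbh$ changes $\nabla u$ by $s\,\mathcal S_{\tilde a}(bh)$. Split $h$ into pieces on the dyadic shells $|y|_\infty\sim2^j\rho$, each of $\ell^2$ norm at most $C$. Eq. (22) gives

$$
\|1_E\,\mathcal S_{\tilde a}(bh)\|_2\le C\sum_{1/4\le2^j\le4K}\big[2^{-j\delta}+(2^j/K)^\delta\big]\le C.
$$

With (37) this proves the claim. Eqs. (35) and (36) now give (33). ∎

***Complex charges.*** Let $X$ be the variable of the Theorem, or that of (32). In the latter case there is a single charge, at $x_1=0$. By (9) or (29),

$$
\langle X^2\rangle=\log N\sum_iq_i\cdot\Gamma q_i+O(1).
$$

We show that for every $\varepsilon>0$

$$
|\langle e^X\rangle|\le C_{\varepsilon,Q}\,N^\varepsilon\,\big|e^{\langle X^2\rangle/2}\big|. \tag{38}
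$$

Take a small $\varepsilon_1>0$ and a large $K$. Surround each $x_i$ by the annuli with inner radii $\rho_j=\lceil N^{\varepsilon_1}\rceil(2K)^j$ and outer radii $K\rho_j\le N/4$. Their number, for each $i$, is $(1-\varepsilon_1)\log N/\log 2K+O(1)$. Let $\mathcal V_{ij}$ be the corresponding spaces, and condition on $u$ modulo their sum.

The gradients of fields from different spaces $\mathcal V_{ij}$ have disjoint supports. The Boltzmann weight therefore factorises, and the block displacements $c_{ij}$ are exactly independent under the conditioning. Each has, up to translation, the law considered in Lemma 4. Also, $X$ equals $\sum_{ij}q_i\cdot c_{ij}$ plus a quantity fixed by the conditioning.

It follows that the modulus of the conditional mean of $e^X$ is the conditional mean of $e^{{\rm Re}X}$ times the product of the ratios in (33). Each ratio is at most one. All of them obey (33), except on an event whose probability is smaller than any power of $N$. That event is negligible by the Cauchy–Schwarz inequality, since $\langle e^{2{\rm Re}X}\rangle\le N^C$. Letting $L\to\infty$, we obtain

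$$
|\langle e^X\rangle|\le C\,\langle e^{{\rm Re}X}\rangle\;N^{-\frac12\sum_iq_i''\cdot\Gamma q_i''+C_Q(\varepsilon_1+1/\sqrt{\log K})}.
$$

The result for real charges bounds $\langle e^{{\rm Re}X}\rangle$ by $CN^{\frac12\sum_i q_i'\cdot\Gamma q_i'}$. Suitable choices of $\varepsilon_1$ and $K$ give (38).

We thus have a power-law error for real charges, and almost no growth for complex charges. These two facts can be combined. Let $F$ be an entire function of the charges. Suppose that on bounded sets it is $O(N^\varepsilon)$ for every $\varepsilon>0$, and that on bounded real sets it is $O(N^{-\delta/3})$. The function $t\mapsto\log|F(q'+tq'')|$ is subharmonic on the half-disc $|t|<2$, ${\rm Im}\,t>0$. Seen from $t=i$, the diameter has harmonic measure $1-\frac4\pi\arctan\frac12>\frac25$. Taking $\varepsilon$ small, we conclude that

$$
F(q'+iq'')=O(N^{-\delta/8}) \tag{39}
$$

on bounded complex sets.

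Apply this first to $F=A_{2N}-A_N$. It shows that $A_N$ converges locally uniformly along powers of two. The limit is an entire function extending (31), and its bound on the unit ball depends only on $m,\lambda,\Lambda,\gamma$. Each $A_N$ equals $1+O(|q|^3)$ near zero, so the same holds for $A$, with a uniform constant by Cauchy's estimate.

Next apply (39) to

$$
F=\langle e^X\rangle e^{-\langle X^2\rangle/2}-\prod_iA(q_i)
$$

on the subspace $\sum_iq_i=0$. This proves (8) and completes the proof of the Theorem. ∎

***Non-universality of the amplitude.*** For harmonic forces $A\equiv1$. The following example shows that the factor cannot be omitted in general. Take $m=1$ and

$$
V(\xi)=\sum_{j=1}^2\big(\tfrac12\xi_j^2+\varepsilon\cos\xi_j\big),
$$

with $\varepsilon>0$ small. On the torus, let $h$ be the gradient field with $\nabla^*h=\delta_x-\delta_0$, that is, the unit electric current between the two sites. Then $\|h\|_p\le C$ uniformly in $x$ and $L$, and $1/4\le|h|\le1$ on some bond at the origin.

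Since $\mathcal S_1h=h$, the resolvent identity and (21) give $\|\mathcal S_ah-h\|_p\le C\varepsilon$, and likewise for $\mathcal S_a^*$. In particular the force $sh$ shifts $\zeta$ by $sh+O(\varepsilon)$ in this norm. Use the formula in the proof of Lemma 2 and the symmetry $u\to-u$. For $0\le s\le1$ they give

$$
(\mathcal C_{sh}-\mathcal C_0)[h,h]=-\varepsilon\sum_{\rm bonds}h^2\,(1-\cos sh)\,\langle\cos\zeta\rangle+O(\varepsilon^{1+\theta}).
$$

By (6), $\langle\cos\zeta\rangle\ge1-\frac12\langle\zeta^2\rangle\ge\frac13$. Integrating against $(1-s)\,ds$ gives $\Psi(h)\le-c\varepsilon$ with $c>0$, uniformly in $x$ and $L$. Hence $A(1)A(-1)<1$. The entire function $A(q)A(-q)$ is therefore not constant, and $|A(iG)|^2\ne1$ except at a discrete set of real $G$.

***Conclusions.*** For two-dimensional lattices satisfying (4) and (5), the Gaussian argument of [2] gives the smooth part of the pair correlation, and gives every harmonic up to a constant factor. To leading order, anharmonicity renormalises the variance and attaches a factor $A$ to each point. We have not determined whether $A(iG)$ can actually vanish. If it does, (12) shows that the harmonic decays faster than predicted. The proof uses convexity and the short range of the forces, so it does not cover crystals with dislocations or the spectra of quantum systems.

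---

[1] A. V. Andreev and B. L. Altshuler, Phys. Rev. Lett. **75**, 902 (1995).

[2] B. Mehlig and M. Wilkinson, *Spectral correlations: understanding oscillatory contributions*, arXiv:cond-mat/9905412.

[3] R. Peierls, *Surprises in Theoretical Physics* (Princeton, 1979); B. Jancovici, Phys. Rev. Lett. **19**, 20 (1967).

[4] D. R. Nelson and B. I. Halperin, Phys. Rev. B **19**, 2457 (1979).

[5] T. Assiotis, *BKT transition for Sine$_\beta$*, arXiv:2610.13484.

[6] A. Naddaf and T. Spencer, Commun. Math. Phys. **183**, 55 (1997); G. Giacomin, S. Olla and H. Spohn, Ann. Probab. **29**, 1138 (2001); J. Miller, Commun. Math. Phys. **308**, 591 (2011).

[7] S. Armstrong and W. Wu, Commun. Pure Appl. Math. **75**, 349 (2022).

[8] S. Armstrong and P. Dario, *Quantitative hydrodynamic limits of the Langevin dynamics for gradient interface models*, Electron. J. Probab. **29** (2024).

[9] J. G. Conlon and T. Spencer, Commun. Math. Phys. **325**, 1 (2014).

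[10] D. Belius and W. Wu, Ann. Probab. **48**, 2647 (2020).

[11] W. Wu, *Local central limit theorem for gradient field models*, preprint (2022).

[12] J. Dimock and T. R. Hurd, J. Stat. Phys. **66**, 1277 (1992); J. G. Conlon and A. Fahim, Illinois J. Math. **59**, 143 (2015).

[13] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976); M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001), Chaps. 2 and 5.

[14] J. Jacod, E. Kowalski and A. Nikeghbali, Forum Math. **23**, 835 (2011).

[15] T. Funaki and H. Spohn, Commun. Math. Phys. **185**, 1 (1997).

[16] M. Giaquinta and M. Struwe, Math. Z. **179**, 437 (1982).

[17] B. Helffer and J. Sjöstrand, J. Stat. Phys. **74**, 349 (1994).
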